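# On the Cost of Native Completeness in Conflict-Based Search: A Factorial Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Conflict-Based Search (CBS) can run forever on an unsolvable multi-agent pathfinding instance. Walker and Sturtevant proposed temporally-relative duplicate pruning (TRDP) so that CBS could reject such instances natively, without a separate solvability test. We prove a limit on how efficient this approach can become. Our instances have $k$ agents filling a chain of triangles, and a parity check rejects them in linear time. We consider searches built from TRDP splits and two-way splits on vertex and edge constraints. They may branch in any order, learn nogoods, and reason exactly about any $(1-\varepsilon)k$ agents for free. They may also discard every plan that contains a loop or exceeds a makespan cutoff $H\ge k^{2+\varepsilon}$. For each fixed $0<\varepsilon<1$, the smallest such search has $2^{\Theta(k\log k)}$ nodes, which is polynomially equivalent to listing all reachable joint states. The lower bound also holds for general resolution on direct SAT encodings with the same cutoffs.

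## 1 Introduction

In multi-agent pathfinding (MAPF), agents must travel from start vertices to goal vertices without colliding (Stern et al. 2019). *Coupled* solvers search the space of joint states. *Decoupled* solvers such as CBS (Sharon et al. 2015) plan for each agent separately and branch on constraints when the paths conflict. Their appeal is that they can avoid most of the joint space.

CBS does not in general recognize unsolvable instances. Walker and Sturtevant (2024) ask for a version that is *natively* complete, meaning that its own search establishes unsolvability. They discuss a stopping rule derived from an $O(|V|^3)$ bound on the makespan, and observe that it can be much more expensive than coupled A\*. They then introduce TRDP, which branches whenever a plan repeats a joint state.

One might hope to make native completeness cheap by combining these ideas with better branching, agent merging and nogood learning. We show that on a simple family of classic instances, the combination still needs $(k!)^{\Omega(1)}$ nodes. The instances have only $k!/2$ reachable joint states, and the bound is tight up to the constant in the exponent. It applies to TRDP splits and two-way splits on vertex and edge constraints, with merged groups of at most $(1-\varepsilon)k$ agents and any cutoff of at least $k^{2+\varepsilon}$. In particular, it covers the cutoff $|V|^3$.

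## 2 Problem Definition

A *path* of agent $a$ is a sequence $\pi_a(0),\pi_a(1),\dots$ of vertices in an undirected graph. It begins at the agent's start, waits or crosses an edge at each step, and eventually stays at the agent's goal. A *plan* consists of one path per agent and may contain conflicts. Two agents *conflict* if they occupy the same vertex at the same time or cross an edge in opposite directions in the same step. As usual, agents may rotate around a cycle together.

The *makespan* is the first time from which all agents stay at their goals. A plan has a *loop* if its joint state is the same at two times $s<t$, with $t$ at most the makespan.

A *step constraint* specifies an agent $a$, a time $t$ and a set of permitted pairs $(\pi_a(t),\pi_a(t+1))$. Positive and negative vertex and edge constraints are special cases. A *TRD constraint* $D_a(s,t)$ requires $\pi_a(s)\ne\pi_a(t)$. This is the form that the constraints of TRDP take in classic MAPF.

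**Definition 1. Refutation:** A *$(g,H)$-refutation* is a finite directed acyclic graph whose nodes carry sets of step and TRD constraints. The root carries none. Each node $N$ is of one of two kinds.

1. *Group split.* $N$ has at most two children, whose TRD constraints are among those of $N$. There is a set $G$ of at most $g$ agents with the following property: every plan that obeys $N$, has no conflict within $G$, has no loop and has makespan at most $H$ obeys some child.
2. *TRD split.* There are times $s<t$ such that no plan obeying $N$ has makespan below $t$. For each agent $a$, there is a child whose constraints are drawn from those of $N$ and $D_a(s,t)$.

A leaf is a group split with no children. We allow $H=\infty$.

A run of CBS+TRDP with an exact low-level search that reports failure gives a $(2,\infty)$-refutation. The condition on $t$ holds because TRDP finds its loops in the node's shortest paths.

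The definition allows much more. A split may add many constraints at once, as barrier and range constraints do (Li et al. 2021). It may be justified by exact joint planning for $g$ agents. Children may also drop constraints and have several parents, which models learning and reusing nogoods.

## 3 Background and Motivation

Solvability of classic MAPF can be tested in linear time (Yu and Rus 2015). Our question is whether constraint-based search can come close to such a test. Gordon, Filmus and Salzman (2021) give upper bounds on the CBS tree for solvable instances. Yehoshua, Felner and Stern (2026) show that TRDP can fail to terminate under some admissible branching choices. Their complete algorithm CBS\* merges agents instead, and performs well when a small group is already unsolvable. Our bound allows the best branching choices and very large groups.

Lower bounds that allow learning belong to proof complexity. Exponential resolution bounds are known for parity formulas (Urquhart 1987) and for planning problems whose horizon is slightly too short (Hoffmann, Gomes and Selman 2007). We know of no earlier bound of this kind for unsolvable MAPF. Embedding a parity formula with $O(k)$ variables could give at most $2^{O(k)}$, so the factorial bound needs a further argument.

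We borrow several ideas. The obstruction is the classical sign invariant of sliding puzzles (Wilson 1974). We view a refutation as a game against an adversary (Pudlák 2000), who moves a parity violation around, as is standard for parity formulas. Confining the adversary to a hidden random subset is a form of relativization (Dantchev and Riis 2003; Atserias, Lauria and Nordström 2016). Lemma 5 uses the counting method of Kleitman and Winston (1982).

The main difficulty is that each move of the violation uses up agents, and a constant number of bits per agent can keep them from being reused. We show that a small refutation can do this on a large scale in only $O(\log k)$ periods of time at once. A priority rule, in the style of finite injury arguments (Friedberg 1957), then ensures that no period runs out of agents.

## 4 An Unsolvable Instance

For odd $k$, the instance $I_k$ has vertices $1,\dots,k$ and the edges of the triangles
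$$\{1,2,3\},\ \{3,4,5\},\ \dots,\ \{k-2,k-1,k\}.$$
Agent $a$ starts at vertex $a$. Agents 1 and 2 must trade places, and every other agent must finish where it began. The graph is outerplanar and has maximum degree at most four.

**Lemma 2.** *On a fully occupied chain with $s$ vertices, every conflict-free step is an even permutation. Every even permutation can be performed in $O(s^2)$ conflict-free steps.*

*Proof.* A conflict-free step permutes the vertices along edges and has no 2-cycle. The only cycles of the graph are triangles, so the step is even.

For the converse, let $s\ge5$, and suppose agents $x$ and $y$ must go to $s$ and $s-1$. Let $R$ be the rotation $s-2\to s-1\to s\to s-2$. Bring $x$ to $s-1$. If $y$ is now at $s$, apply $R$, rotate the previous triangle, and apply $R^{-1}$. Now bring $y$ to $s-2$ without using the last triangle, and apply $R$. This takes $O(s)$ steps. Continue on the shorter chain. When $s=3$, the remaining even permutation is a rotation or the identity. ∎

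Thus $I_k$ is unsolvable and has $k!/2$ reachable joint states. Enumerating them gives a refutation.

**Lemma 3.** *For every $H$, the instance $I_k$ has a $(2,H)$-refutation with $2^{O(k\log k)}$ nodes.*

*Proof.* Let $H'=\lfloor\min(H,k^k)\rfloor$. For each $t\le H'$ and each even joint state $Q$, let the node $N(t,Q)$ require state $Q$ at time $t$. The root has the single child $N(0,\mathrm{id})$.

For $t<H'$, branch below $N(t,Q)$ on the next step of every agent. This is a binary tree with at most $5^k$ outcomes. Each outcome either contains a conflict and is a leaf, or has the single child $N(t+1,Q')$ with $Q'$ even. A plan obeying $N(H',Q)$ has makespan above $H'$, so it exceeds the cutoff or has a loop. These nodes are therefore leaves. ∎

## 5 Mechanics of the Adversary

Fix $0<\varepsilon<1$ and let $k$ be large. Let $m$ be the largest odd integer at most $k^{\varepsilon/8}$. Let $n$ be the largest odd multiple of $m$ at most $k-\sqrt k$, so $n=(1-o(1))k$.

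Divide the vertices $1,\dots,n$ into *zones* of $m$ consecutive vertices. An agent $a\le n$ belongs to the zone of its start. Let $\Gamma$ be the group of even permutations of $1,\dots,n$ that preserve every zone. It is transitive on each zone.

### 5.1 Windows

A *window* performs an element of $\Gamma$ in $n-2$ phases, as in a Fisher–Yates shuffle. Phase $i$ chooses a vertex $i'\ge i$ in the zone of $i$. If $i'=i$, the agents wait. Otherwise the phase applies $(i\ i')$ followed by $(i{+}1\ \,i{+}2)$, or by $(i{+}2\ \,i{+}3)$ if $i+1$ is the last vertex of a zone.

Each phase is an element of $\Gamma$ supported on $O(m)$ consecutive vertices. By Lemma 2, we can fix a conflict-free implementation of it within $1,\dots,n$. We pad all implementations with waits to a common length $O(m^2)$.

Phase $i$ determines the final occupant of vertex $i$, and parity determines the last two occupants. Hence sequences of choices correspond bijectively to elements of $\Gamma$. The *route of $v$ under $\gamma$* is the path through the window performing $\gamma$ of the agent that begins at $v$.

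We use $J=4nm^5+1$ windows. Their total duration is $T=O(n^2m^7)$, so $T\le k^{2+\varepsilon}$. The first $J-1$ windows form $m$ *epochs* of $4nm^4$ consecutive windows.

The agents beyond vertex $n$ run a clock. Choose $\lceil\log_3T\rceil$ disjoint triangles there, and let their rotations display $t$ in base three at each time $t<T$. At time $T$ they return to zero. The remaining agents wait.

We make three independent sets of random choices.

- Choose $\gamma_1,\dots,\gamma_{J-1}$ independently and uniformly from $\Gamma$. Put $Q_j=\gamma_j\cdots\gamma_1$ and $Q_0=\mathrm{id}$, with $\gamma_J$ chosen so that $Q_J=\mathrm{id}$.
- Make each even-numbered window a *port* independently with probability $m^{-4}$.
- Make each agent $a\in\{3,\dots,n\}$ *mobile* in each epoch independently with probability $1-\varepsilon/8$.

### 5.2 Layouts

The adversary modifies this random motion by letting pairs of agents take each other's places for a while. An *exchange* consists of two agents from one zone and two windows $u<u'$, called its *ends*. It *meets* the epochs containing its ends. One special exchange, the *anchor*, has agents 1 and 2, one end in the last epoch, and $u'=\infty$.

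The *load* of an epoch is the number of its windows that hold an end. Put $K=\lfloor\varepsilon n/100\rfloor$. A *layout* consists of an anchor and further exchanges, subject to three rules.

- **(L1)** Each further exchange has its ends in the same epoch or in adjacent epochs. Exchanges that meet a common epoch share no agent.
- **(L2)** Each window holds at most two ends, and each load is at most $2K$.
- **(L3)** All ends are ports. The agents of each further exchange are mobile in the epochs it meets.

A layout determines a plan. Let $\rho_j$ be the product of the transpositions of the exchanges with $u\le j<u'$. These transpositions are disjoint by (L1). After window $j$, agent $a\le n$ is at $Q_j\rho_j(a)$. The motion inside window $j$ depends on how many ends it holds.

- With no end, the window performs $\gamma_j$.
- With two ends, whose transpositions are $\sigma$ and $\sigma'$, it performs $\gamma_j\tau_j$, where $\tau_j=Q_{j-1}\sigma\sigma'Q_{j-1}^{-1}\in\Gamma$.
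- With one end, the window is *broken*. Each of the two agents of that exchange follows a route to its required vertex, which exists by transitivity. The others follow their routes under $\gamma_j$.

We call $\tau_j$ the *twist*, and set it to the identity in the first and third cases. There are at most $n^4$ possible twists.

**Lemma 4.** *The plan of a layout has makespan at most $T$ and no loop. Each conflict occurs in a broken window and involves an agent of the exchange with an end there. For all $s<t\le T$, some constraint $D_a(s,t)$ is obeyed by the plans of all layouts.*

*Proof.* The final state is $Q_J\rho_J=(1\ 2)$, which is the goal. Routes from distinct vertices under one element of $\Gamma$ do not conflict. For the last claim, take a clock agent, or agent 1 if $(s,t)=(0,T)$. This also excludes loops. ∎

### 5.3 Layouts and Constraints

Fix a node $N$. It *touches* a window if, for some agent $a\le n$, its step constraints on $a$ in that window forbid some route starting in the zone of $a$. In an untouched window, these agents obey the step constraints under every layout.

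The *track* of agent $b$ in window $j$ is the route of $Q_{j-1}(b)$ under $\gamma_j\tau_j$. An agent follows its own track throughout an epoch if it belongs to no exchange meeting that epoch. Agent $a$ *fits* a track if the track obeys the step constraints of $N$ on $a$.

For $3\le a\le n$ and an epoch $e$, the pair $(a,e)$ is *pinned* if $a$ fails to fit its own track in some window of $e$. Pinning, and fitting within a zone, depend on the layout only through its twists at touched ports.

A layout is *consistent* with $N$ if its plan obeys the step constraints of $N$ and none of its broken windows is touched.

## 6 Theoretical Analysis

We first show that the random choices are favorable at every node of a small refutation. We then show how to add and remove exchanges. Finally, we use these operations to descend through the refutation forever.

**Lemma 5.** *Let $B$ be a bipartite graph with $s$ vertices on each side, where $s$ is large. Call a perfect matching of $B$ rigid if no two of its edges lie on a common 4-cycle of $B$. There are at most $s!\,s^{-s/5}$ rigid matchings.*

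*Proof.* For an edge $(a,v)$ of a subgraph $F$, define
$$O_F(a,v)=\{(b,u)\in F:(a,u),(b,v)\in F\}.$$
If $e$ belongs to a rigid matching, then $O_F(e)$ contains no other edge of that matching.

Given a rigid matching, start with $F=B$. While some matching edge $e\in F$ has $|O_F(e)|\ge s^{5/4}$, record $e$ and delete $O_F(e)$ from $F$. At most $s^{3/4}$ edges are recorded, so there are at most $2^s$ possible records.

The record determines the final $F$. All unrecorded matching edges lie in $F'=\{e\in F:|O_F(e)|<s^{5/4}\}$. Two applications of Cauchy–Schwarz give the first inequality in
$$|F'|^4/s^4\le\sum_{e\in F'}|O_{F'}(e)|\le s^{5/4}|F'|.$$
Thus $|F'|\le s^{7/4}$. The matching lies in a graph with at most $2s^{7/4}$ edges that is determined by the record. By the AM–GM inequality on the degrees, this graph has at most $(2s^{3/4})^s$ perfect matchings. Finally, $(4s^{3/4})^s\le s!\,s^{-s/5}$ for large $s$. ∎

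Let $\beta>0$ be sufficiently small in terms of $\varepsilon$, and put
$$W=\lceil\beta n\rceil,\qquad M=\lceil48W\ln n/\varepsilon\rceil,\qquad w=\lfloor\log_2m\rfloor.$$
We require $3W+2K<n$, $\beta\le\varepsilon^2/2000$, and
$$\frac{4W+2M+3}{K-1}\le w.\tag{1}$$
The left side of (1) is $O(\beta\varepsilon^{-2}\log n)$ and the right side is $\Theta(\varepsilon\log n)$, so these requirements can be met.

For the next three lemmas, fix a refutation with $S\le m^{\beta n/4}$ nodes.

**Lemma 6.** *The random choices can be fixed so that the following hold.*

1. *Each epoch has at least $n$ ports. For any two epochs, at least $(1-0.3\varepsilon)n$ agents are mobile in both.*
2. *If the plan of some layout obeys the step constraints of a node, that node touches at most $W$ ports.*
3. *A layout consistent with a node has fewer than $M$ pinned pairs.*
4. *Let a layout be consistent with a node, and let $u<u'$ be ports. Suppose $A\subseteq\{1,\dots,n\}$ has size at least $\varepsilon n/2$, and each of its agents fits its own tracks strictly between $u$ and $u'$. Then two agents of $A$ from one zone fit each other's tracks in all those windows.*

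*Proof.* We show that each part fails with probability $o(1)$. Part 1 follows from Chernoff bounds, since an epoch has $2n$ ports in expectation.

*Part 2.* Put $X=nm^3\ln^2n$. Consider a node that touches more than $X$ even-numbered windows. Fix an anchor and further exchanges satisfying (L1) and (L2), with ends in even-numbered windows. There are $\exp(O(nm\ln n))$ such collections, and each has ends in at most $nm$ windows.

In each touched even-numbered window $j$ without an end, select a forbidden step of a route, for some agent $a$. Condition on $\gamma_1,\dots,\gamma_{j-2}$. Because of $\gamma_{j-1}$, agent $a$ begins window $j$ at a uniform vertex of its zone, independently of $\gamma_j$. Its vertex at the start of the relevant phase is therefore also uniform, and independent of that phase's choice. This vertex and this choice determine its step. So the forbidden step occurs with conditional probability at least $m^{-2}$.

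The plan thus obeys the node's step constraints with probability at most $\exp(-(X-nm)/m^2)$. A union bound over nodes and collections eliminates all nodes that touch more than $X$ even-numbered windows. Any other node touches $W$ or more ports with probability at most
$$(eXm^{-4}/W)^W\le m^{-W/2},$$
and $Sm^{-W/2}=o(1)$.

For the remaining parts, condition on the ports. By part 2, it suffices to consider nodes touching at most $W$ of them. There are at most $Sn^{4W}\le n^{5W}$ ways to choose such a node and twists at its touched ports.

*Part 3.* Fix one such choice and all the $\gamma_j$. This determines the pinned pairs, independently of mobility. In a consistent layout, a pinned pair $(a,e)$ requires $a$ to belong to an exchange meeting $e$. Hence $a$ must be mobile in $e$. If there are at least $M$ pinned pairs, this holds for all of them with probability at most $(1-\varepsilon/8)^M\le n^{-6W}$. A union bound finishes this part.

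*Part 4.* Fix a node and twists as above, together with $u$, $u'$ and $A$. Condition on $\gamma_{u+1},\dots,\gamma_{J-1}$. The tracks of an agent $b$ in the touched windows between $u$ and $u'$ now depend only on $Q_u(b)$. Join agent $a$ to a vertex $v$ of its zone if $a$ fits all the tracks determined by $v$.

The permutation $Q_u$ is still uniform in $\Gamma$. At the cost of a factor of two in probability, replace it by independent uniform permutations of the zones. Condition also on the set $Q_u(A)$. Failure means that $Q_u$ restricts to a rigid matching on the agents of $A$ in every zone.

Zones with fewer than $\varepsilon m/4$ agents of $A$ contain at most $\varepsilon n/4$ of them in total. Applying Lemma 5 to the other zones bounds the probability by
$$2(\varepsilon m/4)^{-\varepsilon n/20}\le n^{-\varepsilon^2n/225}.$$
There are at most $n^{5W}J^22^n\le n^{6W}$ cases, and $\beta\le\varepsilon^2/2000$. The union bound is $o(1)$. ∎

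From now on the random choices are fixed as in Lemma 6. Next, we show that nearby untouched ports can be joined by an exchange.

**Lemma 7.** *Let a layout be consistent with $N$. Let $u<u'$ be untouched ports in the same or adjacent epochs, each holding at most one end. Suppose that using them keeps all loads at most $2K$. For any set $G$ of at most $(1-\varepsilon)k$ agents, we can add an exchange with ends $u,u'$ and agents outside $G$ while preserving consistency.*

*Proof.* Let $A$ consist of the agents outside $G$ that are mobile in the epochs of $u$ and $u'$ and belong to no exchange meeting these epochs. At most $8K$ exchanges meet them, so
$$|A|\ge(1-0.3\varepsilon)n-(1-\varepsilon)k-16K\ge\varepsilon n/2.$$
These agents follow their own tracks between $u$ and $u'$, and hence fit them. Lemma 6(4) gives two that fit each other's tracks. Add their exchange.

The twists and the broken status change only at $u$ and $u'$, which are untouched. In the touched windows between them, the only change is that the two agents trade tracks. ∎

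Exchanges must also be removed, or the loads would grow without bound. Call an epoch *heavy* if its load is at least $K$.

**Lemma 8.** *A layout that is consistent with $N$ and has exactly one broken window can be replaced by another such layout with at most $w$ heavy epochs. The broken window stays the same and no load increases.*

*Proof.* Call an exchange *loose* if it is not the anchor, both its ends are untouched, and neither of its agents is pinned in an epoch it meets. By Lemma 6(2,3), (L1) and (L2), at most $1+2W+M$ exchanges are not loose.

Remove all loose exchanges. The twists at touched ports do not change, and the released agents fit their own tracks. The layout therefore remains consistent, although it may have several broken windows.

List the ports that lost exactly one end as $o_1<\dots<o_{2r}$, and consider a pair $o_{2i-1},o_{2i}$. At any window between them, an odd number of removed ends have occurred, so some removed exchange is in progress. By (L1), every epoch strictly between the epochs of this pair contains a removed end. Its port is not on the list, so it lost both its ends. Choose one such port in each of these epochs as a *relay*.

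Using Lemma 7 with $G=\emptyset$, join $o_{2i-1}$ to $o_{2i}$ by a chain of exchanges through the relays. Do this for every $i$. Each port regains its former parity and holds no more ends than before. Thus the broken window is restored and no load increases.

Each epoch has at most one relay. Every other port in use is the broken window or holds an end of an exchange that was not loose. There are at most $4W+2M+3$ such ports, and a heavy epoch contains at least $K-1$ of them. Now apply (1). ∎

The broken window may have to pass through heavy epochs. The following rule limits how often it does so.

**Lemma 9.** *A token lies in one of the $m$ epochs. In each round, at most $w$ epochs are declared heavy. The token then moves to a target epoch, visiting all epochs between its position and the target, inclusive. Targets can be chosen online so that an epoch is visited in at most $w$ rounds of any run of consecutive rounds in which it is heavy.*

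*Proof.* Order the heavy epochs as $h_1,\dots,h_r$ by the start of their current runs, oldest first, breaking ties by position. Let $E_0$ be the interval of all epochs. If $h_i\notin E_{i-1}$, put $E_i=E_{i-1}$. Otherwise let $E_i$ be the longer side of $E_{i-1}\setminus\{h_i\}$, taking the left side on a tie. Then
$$|E_r|+1\ge(m+1)/2^w>1,$$
so we can choose a target in $E_r$.

Suppose $h_i$ was also heavy in the previous round, with the same list of older epochs. Then $E_i$ is unchanged. This interval contains both targets and excludes $h_i$, so $h_i$ is not visited.

An epoch can therefore be visited only in the first round of its run, or when its list of older epochs changes. That list starts with at most $w-1$ members and can only shrink. ∎

We now combine the lemmas.

**Theorem 10.** *Fix $0<\varepsilon<1$. Let $k$ be odd and sufficiently large, $2\le g\le(1-\varepsilon)k$, and $k^{2+\varepsilon}\le H\le\infty$. The smallest $(g,H)$-refutation of $I_k$ has $2^{\Theta(k\log k)}$ nodes, with constants depending only on $\varepsilon$.*

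*Proof.* Lemma 3 gives the upper bound. For the lower bound, suppose there is a refutation with at most $m^{\beta n/4}$ nodes. We walk from its root while maintaining two invariants:

- We hold a layout that is consistent with the current node and has exactly one broken window.
- The TRD constraints of the current node are obeyed by the plans of all layouts.

At the root, take an anchor alone.

At a TRD split for times $s<t$, our plan shows that $t\le T$. Move to the child for the agent given by Lemma 4. Both invariants persist.

At a group split with group $G$, first apply Lemma 8. Then play one round of Lemma 9, with the epoch of the broken window as the token. Call a child *live* if its step constraints are obeyed by the plan of some layout. In each visited epoch, choose a port that holds no end and is touched by neither the current node nor a live child. By Lemma 6(1,2), such a port exists, since at most $2K+3W<n$ are excluded.

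Using these ports keeps all loads at most $2K$. Indeed, a round raises a load by at most one, and only in a visited epoch. An epoch has load at most $K$ when it is declared heavy at the start of a run. By Lemma 9, it gains at most $w\le K$ during that run.

By Lemma 7, we can now add a chain of exchanges from the broken window through the chosen ports, using agents outside $G$. The last chosen port becomes the only broken window. By Lemma 4, the plan has no conflict within $G$, no loop, and makespan at most $T\le H$. It obeys the current node, so it obeys some child. That child is live and therefore does not touch the broken window. It also has no new TRD constraints. Move to it, preserving both invariants.

The walk never ends, which is impossible in a finite acyclic graph. Hence every refutation has more than $m^{\beta n/4}=2^{\Omega(k\log k)}$ nodes. ∎

The theorem also applies to SAT-based solvers. In a *direct encoding* with horizon $H$, each variable states that an agent occupies a given vertex, or takes a given step, at a given time. Each clause concerns at most two agents. It holds whenever their paths are valid, finish by time $H$ and do not conflict.

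**Corollary 11.** *For fixed $0<\varepsilon<1$ and finite $H\ge k^{2+\varepsilon}$, every resolution refutation of a direct encoding of $I_k$ has $2^{\Omega(k\log k)}$ clauses.*

*Proof.* Make a node for each clause, carrying the negations of its literals. These are step constraints, and the empty clause is the root. A plan that falsifies a resolvent falsifies one of its two premises, which we take as its children. Each initial clause is a leaf, with $G$ consisting of the agents it concerns. This is a $(2,H)$-refutation. ∎

## 7 Conclusion

On a fully occupied chain of triangles, the searches of Definition 1 improve on exhaustive coupled search by at most a constant factor in the exponent. This holds with duplicate pruning, learning, a cubic cutoff and free joint planning for any fixed fraction of the agents below one. A separate parity test takes linear time, so it cannot be replaced efficiently by these techniques.

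We have not determined the constant in the exponent, or the cost for cutoffs of order $k^2$ and below. The theorem also does not cover general constraints on whole paths, auxiliary variables or algebraic reasoning. An efficient, natively complete solver would have to use something outside the model or parameter range of Theorem 10.
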